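# Data Association Aware POMDP Planning with Subspace-Competitive Pruning Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that cannot tell which landmark produced a measurement must plan with a mixture belief whose size is exponential in the horizon. Existing guarantees for pruning this mixture charge for all the weight that is deleted. They become vacuous when ambiguity persists, even if the deleted hypotheses are redundant. We replace deleted weight by a smaller quantity, the *capped width*. It is the expected accumulated distance, capped at one, between the belief conditioned on the true hypothesis and the best history-dependent $k$-dimensional subspaces. We give a randomized online rule that keeps $3(k+1)$ reweighted hypotheses and whose expected error, for rewards in $[0,1]$, is at most 8 times the capped width. Neither constant depends on the horizon, the state space or the number of associations, and no mixing is assumed. The bound is tight up to a constant. A second rule attains a similar bound using only convex programs.

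## I. INTRODUCTION

Robots often work among objects that look alike. A warehouse vehicle that detects a shelf may not know which of two neighboring shelves it has seen. Each answer gives a different position estimate, and each further detection multiplies the possibilities. A planner can afford to keep only a few of these data association (DA) hypotheses.

Barenboim, Lev-Yehudi and Indelman [1] bound the resulting reward error by the accumulated weight of the pruned hypotheses. This is informative when a few hypotheses carry nearly all the weight. If the two shelves are close, however, the weight spreads over exponentially many hypotheses, and every small subset has a bound near one. Yet these hypotheses describe similar positions, so their conditional beliefs lie near a low-dimensional subspace.

Exploiting such a subspace online raises three difficulties. The subspace is unknown and changes with the history. Moving weight between hypotheses may inflate those that later drift away from it. Finally, a rare branch far from the subspace may cause a new error at every step. We address all three by first reducing each weight by a suitably chosen fraction and then thinning the mixture without bias.

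Our contributions are as follows: (a) we extend the bound of [1] to rules that reweight the survivors; (b) as our main result, we give a rule with $3(k+1)$ hypotheses whose bound is within a factor 8 of the capped width; (c) we give a variant based on convex programming; (d) we derive a guarantee for the executed policy; and (e) we prove a matching lower bound and exponential separations from deletion-based pruning. Proofs are deferred to the Appendix.

## II. RELATED WORK

DA-aware planners prune by a fixed budget or threshold [2], bound objectives that measure ambiguity [3], or sample hypotheses with asymptotic guarantees [4]. The closest results to ours are [1] and the anytime bounds of Barenboim and Indelman [5, Theorem 2], which charge for the probability of omitted trajectories. Other guarantees concern simplified observation models [6] and open-loop simplification [7]. McAllester and Singh [8] propagate a given per-step belief error to the value function. These works certify a given simplification. To our knowledge, none compares an online rule with the best subspaces for the exact conditional beliefs.

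Mixture reduction by merging [9] or moment matching [10] treats one mixture at a time. So does quadrature by recombination, whose error can be bounded by a low-rank residual [11].

We borrow several tools. Our thinning step is Carathéodory recombination [12], in the unbiased form of the cube method [13]. Charging the survivors comes from the Misra–Gries summary [14] and the Landlord caching algorithm [15]. Frequent Directions [16] extends that idea to subspaces, but for Euclidean data streams and with arbitrary linear combinations as output. Our use of median distances resembles the filtering of Lin and Vitter [17]. The convex variant combines pairwise halving [18] with the random objectives of Eldan and Singh [19].

## III. PRELIMINARIES

Consider a POMDP on standard Borel spaces with times $0,\dots,T$ and a prior on $(x_0,\beta_0)$. At each step:

- the state moves according to $\mathbb P(x_t\mid x_{t-1},a_{t-1})$;
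- an association $\beta_t$, with at most $B\ge2$ possible values, is drawn from $\mathbb P(\beta_t\mid x_t)$;
- an observation is drawn with density $\mathbb P(z_t\mid x_t,\beta_t)$.

A policy $\pi$ maps the history $H_t=(a_{0:t-1},z_{1:t})$ to an action. The reward $r(x,a)$ takes values in an interval of length $R$. We write $r(b,a)=\mathbb E_{x\sim b}\,r(x,a)$ and $V^\pi=\sum_{t=0}^T\mathbb E[r(b_t,a_t)]$, where $b_t$ is the exact belief. For a signed measure, $\|\cdot\|$ is the total variation norm, that is, the $L_1$ norm of its density.

### A. Mixture beliefs

A hypothesis is a sequence $i=\beta_{0:t}$, and its parent is $i^-=\beta_{0:t-1}$. Its conditional belief and one-step likelihood are

$$b_t^i=\mathbb P(x_t\in\cdot\mid i,H_t),\qquad \ell_t(i)=\mathbb P(\beta_t,z_t\mid i^-,H_{t-1},a_{t-1}),$$

with $\ell_0(i)=\mathbb P(\beta_0=i)$. The joint density of $(i,z_{1:t})$ is $w_t(i)=w_{t-1}(i^-)\ell_t(i)$, where $w_{-1}=1$. For a real vector $y$, put $b_t[y]=\sum_i y_i b_t^i$.

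### B. Pruning rules

Given surviving weights $\bar w_{t-1}$, with $\bar w_{-1}=1$, Bayes' rule gives the probability vector

$$q_t(i)\propto \bar w_{t-1}(i^-)\,\ell_t(i).$$

Hypotheses with $q_t(i)>0$ are *candidates*. A *rule with budget $K$* returns a vector $u_t\ge0$ of total mass at most one, supported on at most $K$ candidates. Define

$$\delta_t=1-\sum_i u_t(i),\qquad \bar w_t=\frac{u_t}{1-\delta_t},\qquad \bar b_t=b_t[\bar w_t].$$

If $u_t=0$, let $\bar w_t$ be a point mass on any candidate.

A *deletion rule* has $u_t(i)\in\{0,q_t(i)\}$. These are the rules of [1], and for them $\delta_t$ is the pruned weight.

The pruned POMDP draws each observation from the predictive distribution of the pruned belief. Its observation density, expectation and value are $\bar p_t(z_{1:t})$, $\bar{\mathbb E}$ and $\bar V^\pi$. A randomized rule uses an independent seed $\omega_t$ at depth $t$. Each realization $\omega$ defines a pruned POMDP, and $\mathbb E_\omega$ averages over the seeds.

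## IV. PLANNING WITH REWEIGHTED HYPOTHESES

We give two rules, either of which can serve as the pruning step of a belief-tree planner. They see only the current candidates' weights $q_1,\dots,q_n$ and beliefs $b^1,\dots,b^n$. We omit the time index and fix $k\ge1$.

### A. A rule with budget $3(k+1)$

Call $\gamma\in[0,1]^n$ a *profile* if some subspace $N\subseteq\mathbb R^n$ of codimension at most $k$ satisfies

$$\|b[y]\|\le\sum_i|y_i|\,\gamma_i\qquad\text{for all }y\in N. \tag{1}$$

Thus $\gamma_i$ is a price for changing weight $i$ while preserving $k$ linear statistics.

The rule chooses fractions $\kappa\in[0,1]^n$ through a zero-sum game. The maximizer picks $\kappa$, the minimizer picks a distribution $\nu$ over profiles, and the payoff is

$$G(\kappa,\nu)=\sum_i q_i\Big(\mathbb E_{\gamma\sim\nu}\min\{\kappa_i,\gamma_i\}-\tfrac12\kappa_i\Big). \tag{2}$$

Given $\kappa$, call a set $I$ *cheap* if some profile has $\gamma_i\le\kappa_i$ on $I$. Let $N$ be the subspace of that profile. For $v\ge0$, the procedure Recombine$(v,I)$ returns a random vertex, with mean $v$, of the polytope

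$$\Big\{v'\ge0:\ v'=v\text{ off }I,\quad v'-v\in N,\quad \textstyle\sum_i v'_i=\sum_i v_i\Big\}. \tag{3}$$

> **Algorithm 1.** If $n\le3(k+1)$, return $q$. Otherwise take a saddle point $(\kappa,\nu)$ of (2), set $v_i=(1-\kappa_i)q_i$, and return Thin$(v)$.
>
> Thin$(v)$:
> 1. If $v$ has at most $3(k+1)$ positive entries, return $v$.
> 2. Choose a nonempty cheap $I\subseteq\operatorname{supp}v$ that carries at least half of $\sum_i v_i\kappa_i$.
> 3. Set $v'=\text{Recombine}(v\mathbf 1_I,I)+\text{Thin}(v\mathbf 1_{I^c})$.
> 4. Choose a cheap $I'\subseteq\operatorname{supp}v'$ that contains at least half of $\operatorname{supp}v'$. Return Recombine$(v',I')$.

The Appendix shows that all these choices exist.

### B. A rule based on convex programs

Algorithm 1 is local to a node, but we do not know how to solve its game efficiently. The next rule avoids the game. Fix a tolerance $\zeta\in(0,1]$ and set

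$$K=256(k+1),\qquad \lambda=\lceil17\ln B\rceil,\qquad \theta_0=\frac{\zeta}{2\lambda BK(T+1)}.$$

> **Algorithm 2.** Start from $u=q$. While more than $K$ entries are positive, perform the following round. Then return $u$.
> 1. Group the positive entries into $m$ pairs $(j',j'')$, $j=1,\dots,m$, leaving at most one unpaired. Set $\theta=\theta_0$.
> 2. For paired $i$, put $v_i=\max\{u_i-\theta,0\}$. Put $h_j=v_{j'}b^{j'}-v_{j''}b^{j''}$.
> 3. Draw $g$ uniformly from $\{-1,1\}^m$. Find $y\in[-1,1]^m$ that maximizes $\theta\langle g,y\rangle-\|\sum_j y_jh_j\|$ subject to $\sum_j y_j(v_{j'}-v_{j''})=0$.
> 4. If fewer than $m/8$ entries of $y$ lie in $\{-1,1\}$, double $\theta$ and go to step 2.
> 5. Draw a fair sign $s$. Set $u_{j'}=v_{j'}(1+sy_j)$ and $u_{j''}=v_{j''}(1-sy_j)$.

We assume that the convex program in step 3 is solved exactly. It is a linear program when the conditional beliefs have finite support.

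## V. MATHEMATICAL ANALYSIS

For deletion rules, Theorem 1 of [1] reads

$$\big|\mathbb E[r(b_t,a_t)]-\bar{\mathbb E}[r(\bar b_t,a_t)]\big|\le R\sum_{\tau=0}^t\bar{\mathbb E}[\delta_\tau]. \tag{4}$$

Here we include the pruning at step $t$, as Corollary 1.1 of [1] does. For rewards of one sign, $R$ can be taken to be their $\mathcal R_{\max}$.

We first extend (4) to arbitrary rules, combining the ideas of [5] and [8]. Put $S_t=\prod_{\tau=0}^t(1-\delta_\tau)$ and $S_{-1}=1$. Define the *node cost* and the *certificate* by

$$c_t=\tfrac12\big(\delta_t+\|b_t[u_t-q_t]\|\big),\qquad \varepsilon_t^\pi=\sum_{\tau=0}^t\bar{\mathbb E}[S_{\tau-1}c_\tau].$$

**Theorem 1.** For every rule, seed, policy and time,

$$\big|\mathbb E[r(b_t,a_t)]-\bar{\mathbb E}[r(\bar b_t,a_t)]\big|\le R\,\varepsilon_t^\pi .$$

For a deletion rule, $\varepsilon_t^\pi$ is the probability that the true hypothesis has been deleted by time $t$, and $\varepsilon_t^\pi\le\sum_{\tau\le t}\bar{\mathbb E}[\delta_\tau]$.

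Like (4), the certificate involves only hypotheses that the planner has generated. Summing over time gives a bound on values.

**Corollary 1.1.** We have $|V^\pi-\bar V^\pi|\le\mathcal E^\pi$, where $\mathcal E^\pi=R\sum_{t=0}^T\varepsilon_t^\pi$.

### A. Guarantees against the best subspaces

Let $L_\tau(H_\tau)$ be a measurable choice of subspaces of signed measures, each of dimension at most $k$. Along a trajectory of the *full* POMDP, with true associations $\beta_{0:\tau}$, let

$$d_\tau=\min_{f\in L_\tau(H_\tau)}\big\|b_\tau^{\beta_{0:\tau}}-f\big\|\in[0,1].$$

The *capped width* is

$$\mathcal W_t^\pi(k,\lambda)=\inf_{L_0,\dots,L_t}\ \mathbb E\min\Big\{1,\ \lambda\sum_{\tau=0}^t d_\tau\Big\},\qquad \mathcal W_t^\pi(k)=\mathcal W_t^\pi(k,1).$$

It depends only on the model and the policy. The subspaces may be chosen with full knowledge of the model and of all exact posteriors.

**Theorem 2 (main result).** Algorithm 1 keeps at most $3(k+1)$ hypotheses at every node. For every POMDP, every fixed policy $\pi$ and every $t$,

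$$\mathbb E_\omega\big|\mathbb E[r(b_t,a_t)]-\bar{\mathbb E}[r(\bar b_t,a_t)]\big|\ \le\ R\,\mathbb E_\omega[\varepsilon_t^\pi]\ \le\ 8R\,\mathcal W_t^\pi(k).$$

The absolute value is inside $\mathbb E_\omega$, so the bound does not rely on cancellation between seeds.

**Theorem 3.** Algorithm 2 keeps at most $256(k+1)$ hypotheses. At each node it solves at most $\lambda(2+\log_2(1/\theta_0))$ convex programs, each in at most $BK/2$ variables. For every POMDP, fixed policy and time,

$$\mathbb E_\omega[\varepsilon_t^\pi]\le 11\,\mathcal W_t^\pi(k,\lambda)+\zeta .$$

The next statement compares these bounds with (4).

**Proposition 1.** Take any deletion rule with budget $k$, and mark its quantities by a prime. For every $\lambda>0$,

$$\mathcal W_t^\pi(k,\lambda)\le(\varepsilon_t^\pi)'\le\sum_{\tau=0}^t\bar{\mathbb E}'[\delta'_\tau].$$

Up to the stated constants, both algorithms therefore attain the best value of (4) over *all* deletion rules with budget $k$, including rules with unlimited lookahead.

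The width can be much smaller than that value. It is zero whenever the conditional beliefs at each node span at most $k$ dimensions. One may also take $L_\tau$ to be the span of the components $f_1,\dots,f_k$ of any merging scheme, which gives $d_\tau\le\min_j\|b_\tau^{\beta_{0:\tau}}-f_j\|$. Because of the cap, an event of probability $\eta$ on which the subspaces fail contributes at most $\eta$, however long the failure lasts.

### B. Guarantees for the executed policy

A planner sees the pruned beliefs, so its policy depends on the seeds. We handle this by maximizing $\bar V^\pi-\mathcal E^\pi$. This amounts to subtracting $R(T-t+1)S_{t-1}c_t$ from the reward at each node of depth $t$.

**Corollary 2.1.** Prune by Algorithm 1, and let $\hat\pi$ maximize $\bar V^\pi-\mathcal E^\pi$ to within $\xi$. For every policy $\pi$ of the full POMDP,

$$V^\pi-\mathbb E_\omega[V^{\hat\pi}]\le 16R\sum_{t=0}^T\mathcal W_t^\pi(k)+\xi .$$

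Here $V^{\hat\pi}$ is the value in the true environment. The width needs to be small only along one good policy.

### C. Tightness

No finite factor is possible in Theorem 2 with a budget below $k$. Indeed, a prior with $k$ equally likely hypotheses of disjoint supports has width zero, and dropping any of them causes an error. The capped sum is also the right form of the bound, however large the budget.

**Proposition 2.** Let $K\ge1$ and $\eta_1,\dots,\eta_T\in[0,1]$. There is a POMDP with one-dimensional subspaces for which $d_0=0$ and $d_\tau\le\eta_\tau$, and which has the following property. For every rule with budget $K$ and every seed, some reward with values in $[0,1]$ has error at time $T$ at least $\frac12\min\{1,\sum_\tau\eta_\tau\}$.

## VI. EXAMPLES

We compare the guarantees analytically on two models. Each has one action and a single initial hypothesis.

**Two states.** Let $x$ be a static fair bit, and let the observations be uninformative. If $x=0$ then $\beta_t=0$. Otherwise $\beta_t$ is uniform on $\{1,2\}$. At time $T$, one hypothesis has weight $1/2$ and $2^T$ hypotheses have weight $2^{-T-1}$.

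A deletion rule with budget $K$ gives the event $x=1$ probability either one or at most $K2^{-T}$. Its actual error for $r=x$ is thus at least $1/2-K2^{-T}$. In contrast, $\mathcal W_T(2)=0$, so Algorithm 1 is exact with nine hypotheses at every horizon.

**Two nearby landmarks.** Let $x\sim\mathcal N(0,1)$ be static, and let $z_t=x+\beta_to_t+n_t$. The $\beta_t$ are fair signs, the offsets $o_t\in[-1,1]$ are known, and the $n_t$ are independent standard normals. For generic offsets, all $2^T$ conditional beliefs are distinct.

Even given $x$, the best guess of $\beta_t$ is correct with probability at most $\Phi(1)<0.85$. Every deletion rule therefore has $\varepsilon_T\ge1-K(0.85)^T$, so (4) requires exponentially many hypotheses.

To bound the width, use the coordinate $\chi=\sqrt{t+1}\,\big(x-\sum_{\tau\le t}z_\tau/(t+1)\big)$. The conditional belief becomes $\mathcal N(\mu,1)$, with $\mu=-\sum_{\tau\le t}\beta_\tau o_\tau/\sqrt{t+1}$. Let $L_t$ consist of the standard normal density times polynomials in $\chi$ of degree below $k$. The usual Hermite expansion (cf. [10]) and Cauchy–Schwarz give

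$$d_t^2\le\sum_{j\ge k}\frac{\mu^{2j}}{j!}\le2^{1-k}\qquad\text{if }\mu^2\le \frac{k}{2e}.$$

By Hoeffding's inequality, this condition fails with probability at most $2e^{-k/(4e)}$. Hence $\mathcal W_T(k)\le4Te^{-k/11}$. Theorem 2 then gives expected error $\epsilon R$ with $O(\log(T/\epsilon))$ hypotheses, although the rule uses no Gaussian structure.

## VII. CONCLUSIONS

With reweighting, the price of pruning is controlled by the approximate dimension of the conditional beliefs. An online rule with $O(k)$ hypotheses competes with the best $k$-dimensional subspaces, at a factor independent of the horizon, and it retains a certificate that uses only generated hypotheses.

We have not optimized the constants or run experiments, and we do not treat the self-normalized estimator of [1]. It remains open whether convex programming can attain Theorem 2 without the factor $\ln B$.

## APPENDIX: PROOFS

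The choices in both algorithms are selections from nonempty sets with Borel graph. We fix universally measurable selections, which exist by the Jankov–von Neumann theorem.

Throughout we use the unnormalized weights after and before pruning:

$$\tilde w_t(i)=S_t\bar p_t\bar w_t(i)=S_{t-1}\bar p_tu_t(i),\qquad \tilde w_t^-(i)=S_{t-1}\bar p_tq_t(i)=\tilde w_{t-1}(i^-)\ell_t(i). \tag{5}$$

Here $\bar p_0=\tilde w_{-1}=1$, and both weights vanish where $\bar p_t=0$.

### A. Theorem 1 and Proposition 1

Let $\Lambda_{a,z}$ be the unnormalized Bayes update on state measures, summed over the new association. It is linear and positive, and it preserves mass after integration over $z$. Hence $\int\|\Lambda_{a,z}f\|\,dz\le\|f\|$ for every signed measure $f$.

This update maps $b_{t-1}[w_{t-1}]$ to $b_t[w_t]$, and $b_{t-1}[\tilde w_{t-1}]$ to $b_t[\tilde w_t^-]$. Also $\tilde w_0^-=w_0$. Induction, the triangle inequality and (5) give

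$$\int\|b_t[w_t-\tilde w_t]\|\,dz_{1:t}\le\sum_{\tau=0}^t\bar{\mathbb E}\big[S_{\tau-1}\|b_\tau[u_\tau-q_\tau]\|\big].$$

Since $b_t[\tilde w_t]=S_t\bar p_t\bar b_t$, we also have

$$\int\|b_t[\tilde w_t]-\bar p_t\bar b_t\|\,dz_{1:t}=\bar{\mathbb E}[1-S_t]=\sum_{\tau=0}^t\bar{\mathbb E}[S_{\tau-1}\delta_\tau].$$

The full and pruned laws of $(H_t,x_t)$ therefore differ in norm by at most $2\varepsilon_t^\pi$. After centering, the reward is bounded by $R/2$ in absolute value. This proves the inequality of Theorem 1.

For a deletion rule, $c_\tau=\delta_\tau$. Thus $\varepsilon_t^\pi=1-\bar{\mathbb E}[S_t]\le\sum_{\tau\le t}\bar{\mathbb E}[\delta_\tau]$. By (5), $\tilde w_t$ equals $w_t$ on the survivors and vanishes elsewhere. So $\bar{\mathbb E}[S_t]=\int\sum_i\tilde w_t(i)\,dz_{1:t}$ is the probability that the true hypothesis survives.

For Proposition 1, let $L_\tau$ be the span of the survivors' conditional beliefs. If the true hypothesis survives to time $t$, then $d_0=\dots=d_t=0$. Otherwise the capped sum is at most one. ∎

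### B. From one node to the whole horizon

**Lemma 1.** Suppose that for every input at a node there is $\kappa\in[0,1]^n$ with the following two properties, where expectations are over that node's seed.

(i) $\mathbb E[u_i]=(1-\kappa_i)q_i$ for every $i$.

(ii) For every subspace $L$ of dimension at most $k$, with $d(i)=\operatorname{dist}(b^i,L)$,

$$\mathbb E[c]\le C\sum_i q_i\min\{\kappa_i,\lambda d(i)\}+\zeta_0 .$$

Then $\mathbb E_\omega[\varepsilon_t^\pi]\le C\,\mathcal W_t^\pi(k,\lambda)+(t+1)\zeta_0$ for every fixed policy.

*Proof.* Fix the subspaces $L_\tau$. Draw a trajectory of the full POMDP independently of the seeds, and run the rule along its history. Put

$$F_\tau=\frac{\tilde w_\tau(\beta_{0:\tau})}{w_\tau(\beta_{0:\tau})},\qquad F_{-1}=1.$$

By (5), $\tilde w_\tau^-(\beta_{0:\tau})/w_\tau(\beta_{0:\tau})=F_{\tau-1}$, and $\tilde w_\tau^-$ vanishes wherever $w_\tau$ does. Let $\kappa_\tau^*$ be the fraction assigned to the true hypothesis at time $\tau$, or zero if it is not a candidate.

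For a given history, $S_{\tau-1}$, $\bar p_\tau$, $q_\tau$ and $\kappa$ depend only on earlier seeds. Multiply (ii) by $S_{\tau-1}\bar p_\tau$, and integrate over observations and earlier seeds. This gives

$$\mathbb E_\omega\bar{\mathbb E}[S_{\tau-1}c_\tau]\le C\,\mathbb E\,\mathbb E_\omega\big[F_{\tau-1}\min\{\kappa_\tau^*,\lambda d_\tau\}\big]+\zeta_0. \tag{6}$$

Now condition on the entire trajectory. This fixes every $d_\tau$ and leaves the law of the seeds unchanged. By (i) and (5),

$$\mathbb E_\omega[F_\tau]=\mathbb E_\omega[F_{\tau-1}(1-\kappa_\tau^*)].$$

It follows that $\mathbb E_\omega[F_\tau]\le1$ and that $\sum_{\tau\le t}\mathbb E_\omega[F_{\tau-1}\kappa_\tau^*]=1-\mathbb E_\omega[F_t]\le1$. These two facts give

$$\sum_{\tau=0}^t\mathbb E_\omega\big[F_{\tau-1}\min\{\kappa_\tau^*,\lambda d_\tau\}\big]\le\min\Big\{1,\lambda\sum_{\tau=0}^t d_\tau\Big\}.$$

Sum (6) over $\tau$ and take the infimum over the subspaces. ∎

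### C. Theorem 2

We verify Lemma 1 with $C=8$, $\lambda=1$ and $\zeta_0=0$. If $n\le3(k+1)$, then $c=0$ and we take $\kappa=0$. Assume $n>3(k+1)$.

*Step 1: distances are profiles.* Given $L$, choose a nearest point $f_i\in L$ to each $b^i$. The subspace $N=\{y:\sum_i y_if_i=0\}$ has codimension at most $k$. For $y\in N$,

$$\|b[y]\|=\Big\|\sum_i y_i(b^i-f_i)\Big\|\le\sum_i|y_i|\,d(i).$$

Also $d(i)\le1$, because $0\in L$. So $(d(i))_i$ is a profile.

*Step 2: the saddle point.* The set of profiles is compact. Indeed, in (1) we may take $\dim N=n-k$, such subspaces form a compact Grassmannian, and (1) passes to limits.

Both strategy sets in (2) are thus compact and convex, with the weak topology for $\nu$. The payoff is continuous, concave in $\kappa$ and affine in $\nu$. The minimax theorem gives a saddle point $(\kappa,\nu)$.

The value of the game is at least $G(0,\nu)=0$. Hence $\kappa$ earns a nonnegative payoff against each single profile. By Step 1,

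$$\sum_i q_i\kappa_i\le2\sum_i q_i\min\{\kappa_i,d(i)\}\qquad\text{for every }L. \tag{7}$$

Moreover, $\kappa_i$ maximizes the $i$th term of (2). If $\kappa_i<1$, the right derivative of that term is $q_i\big(\nu(\gamma_i>\kappa_i)-\frac12\big)$, and it must be nonpositive. So $\nu(\gamma_i\le\kappa_i)\ge\frac12$, which also holds when $\kappa_i=1$.

Averaging over $\nu$ shows that, for any nonnegative weights on the candidates, some cheap set carries at least half of the total. Subsets of cheap sets are cheap, so the sets required by Thin exist. If $\sum_i v_i\kappa_i=0$, use counting weights on $\operatorname{supp}v$ to obtain a nonempty $I$.

*Step 3: one recombination.* The polytope (3) is bounded and contains $v$, so $v$ is a convex combination of its vertices. The coordinates in $I$ are subject only to nonnegativity and at most $k+1$ linear equations. Each vertex therefore has at most $k+1$ positive entries in $I$. By (1) and $\mathbb E[v']=v$,

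$$\mathbb E\|b[v'-v]\|\le\mathbb E\sum_{i\in I}(v'_i+v_i)\kappa_i=2\sum_{i\in I}v_i\kappa_i. \tag{8}$$

*Step 4: the recursion.* Let $v\ge0$ and $M=\sum_i v_i\kappa_i$. We claim that $u=\text{Thin}(v)$ has mean $v$, has the same total mass as $v$, has at most $3(k+1)$ positive entries, and satisfies

$$\mathbb E\|b[u-v]\|\le6M. \tag{9}$$

We use induction on $|\operatorname{supp}v|$. The claim is trivial if Thin returns at once. Otherwise the recursive call has smaller support, and every operation preserves mean and mass.

The vector $v'$ has at most $4(k+1)$ positive entries. The last recombination leaves at most $2(k+1)$ outside $I'$ and at most $k+1$ inside it. This proves the bound on the support.

Put $M_I=\sum_{i\in I}v_i\kappa_i\ge M/2$. By (8), the first recombination changes the mixture by at most $2M_I$ in expected norm. By induction, the recursive call changes it by at most $6(M-M_I)$. Since $\mathbb E[v']=v$, the last recombination changes it by at most $2M$. The total is $8M-4M_I\le6M$, which proves (9).

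*Step 5: conclusion.* In Algorithm 1, $v_i=(1-\kappa_i)q_i$. So (i) holds, $\delta=\sum_i q_i\kappa_i$, and $M\le\delta$. Since $\|b[v-q]\|=\delta$, inequality (9) gives

$$\mathbb E[c]\le\tfrac12(\delta+\delta+6\delta)=4\delta.$$

Together with (7), this is (ii) with $C=8$. Lemma 1 and Theorem 1 complete the proof. ∎

### D. Theorem 3

*Step 1: termination.* The total mass never increases. Once $\theta\ge1$, all $h_j$ vanish and $y=g$ is accepted. A round therefore solves at most $2+\log_2(1/\theta_0)$ programs.

Every pair with $y_j=\pm1$ loses a member, whichever sign is drawn. A round that starts with $n>K$ positive entries thus removes at least $(n-1)/16\ge n/17$ of them. Initially $n\le BK$, so there are at most $\lambda$ rounds.

*Step 2: large thresholds are usually accepted.* Fix $L$ and condition on the start of a round. Put

$$\sigma_j=u_{j'}d(j')+u_{j''}d(j'').$$

Let $\sigma$ be a median of these numbers, so at least $m/2$ of them are at most $\sigma$ and at least $m/2$ are at least $\sigma$. We claim that each trial with $\theta>\sigma$ is accepted with probability at least $15/16$.

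Let $J=\{j:\sigma_j\le\sigma\}$. Then $|J|\ge m/2\ge64(k+1)$. For $j\in J$, choose $f_j\in L$ with $\|h_j-f_j\|\le\sigma_j<\theta$, and put

$$\psi_j=(f_j,\ v_{j'}-v_{j''})\in L\times\mathbb R.$$

These vectors do not depend on the fresh signs $g$. Let $y$ be the optimizer and $U=\{j\in J:y_j\ne g_j\}$.

Suppose $\sum_{j\in U}\mu_jg_j\psi_j=0$ for some probability vector $\mu$ on $U$. For small $\eta>0$, adding $\eta\mu_jg_j$ to each $y_j$ with $j\in U$ preserves feasibility. It raises the objective by at least $\eta\sum_j\mu_j(\theta-\sigma_j)>0$, a contradiction.

So zero is outside the convex hull of $\{g_j\psi_j:j\in U\}$. By separation, some linear functional $\phi$ has $g_j\phi(\psi_j)>0$ for all $j\in U$. In other words, $g$ agrees on $U$ with the sign pattern of a linear functional.

By Sauer's lemma, linear functionals on a space of dimension at most $k+1$ produce at most $(e|J|/(k+1))^{k+1}$ sign patterns on $J$, counting zero as negative. By Hoeffding's inequality, $g$ agrees with a fixed pattern in more than $3|J|/4$ places with probability at most $e^{-|J|/8}$. With $\rho=|J|/(k+1)\ge64$, we obtain

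$$\mathbb P\big(|U|>\tfrac34|J|\big)\le\big(e\rho\,e^{-\rho/8}\big)^{k+1}\le64e^{-7}<\tfrac1{16}.$$

Outside this event, at least $|J|/4\ge m/8$ entries satisfy $y_j=g_j$. This proves the claim.

*Step 3: the cost of a round.* Let $\theta$ now be the accepted threshold. Let $\theta^\circ$ be the first value $2^j\theta_0$, $j\ge0$, that exceeds $\sigma$. Conditional on reaching $\theta^\circ$, Step 2 bounds the expectation of $\theta/\theta^\circ$ by

$$1+\sum_{j\ge1}2^{j-1}16^{-j}=\tfrac{15}{14}.$$

Since $\theta^\circ\le\max\{\theta_0,2\sigma\}$,

$$\mathbb E[\theta]\le\tfrac{15}{14}\,\mathbb E\min\{\theta,\theta^\circ\}\le\tfrac{15}{14}\big(\theta_0+2\,\mathbb E\min\{\theta,\sigma\}\big). \tag{10}$$

The round subtracts $\alpha_i=\min\{u_i,\theta\}$ from each paired entry. Put $\alpha_i=0$ for all other entries. Since $d(i)\le1$, paired entries satisfy $\min\{\alpha_i,u_id(i)\}=\min\{\theta,u_id(i)\}$. Subadditivity of $\min\{\theta,\cdot\}$ then gives

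$$\sum_i\min\{\alpha_i,u_id(i)\}\ge\sum_j\min\{\theta,\sigma_j\}\ge\tfrac m2\min\{\theta,\sigma\}. \tag{11}$$

Comparing the optimizer with the feasible point $0$ shows that $\|\sum_j y_jh_j\|\le m\theta$. By the triangle inequality, the round contributes to $c$ at most

$$\sum_i\alpha_i+\tfrac12\Big\|\sum_j y_jh_j\Big\|\le\tfrac52m\theta.$$

By (10) and (11), its expected contribution is at most

$$3m\theta_0+11\,\mathbb E\sum_i\min\{\alpha_i,u_id(i)\}. \tag{12}$$

*Step 4: summing the rounds.* Index the rounds by $l=1,\dots,\lambda$. Let $u^l$ be the weights at the start of round $l$ and $\alpha^l$ the amounts subtracted. After termination, freeze $u^l$ and set $\alpha^l=0$.

Define $\kappa_i$ by $q_i\kappa_i=\sum_l\mathbb E[\alpha_i^l]$. The fair signs preserve means, so the final weight has expectation $(1-\kappa_i)q_i$. This gives (i) and $\kappa_i\in[0,1]$. For the same reason, $\mathbb E[u_i^l]\le q_i$. Therefore

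$$\sum_l\mathbb E\min\{\alpha_i^l,u_i^ld(i)\}\le q_i\min\{\kappa_i,\lambda d(i)\}.$$

Sum (12) over the rounds and use $m\le BK/2$. This gives (ii) with $C=11$ and $\zeta_0=\zeta/(T+1)$. Lemma 1 completes the proof. ∎

### E. Corollary 2.1

For each seed, Corollary 1.1 holds for all policies at once. Hence

$$V^{\hat\pi}\ge\bar V^{\hat\pi}-\mathcal E^{\hat\pi}\ge\bar V^\pi-\mathcal E^\pi-\xi\ge V^\pi-2\mathcal E^\pi-\xi .$$

The policy $\pi$ does not depend on the seeds, so Theorem 2 bounds $\mathbb E_\omega[\mathcal E^\pi]$ by $8R\sum_t\mathcal W_t^\pi(k)$. ∎

### F. Proposition 2

Take one action and a trivial initial state. Draw independent symbols $s_1,\dots,s_T$, where $s_t=0$ with probability $1-\eta_t$ and $s_t$ is otherwise uniform on $\{1,\dots,4K\}$. The state is $x_t=s_{1:t}$ and the observation is $z_t=s_{t-1}$, with $z_1$ blank. The association is $\beta_t=s_t$ if $s_t\ne0$, and is uniform on $\{1,\dots,4K\}$ otherwise.

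The history $H_t$ determines $s_{1:t-1}$. A conditional belief puts mass $1-\eta_t$ on $s_t=0$ and mass $\eta_t$ on $s_t=\beta_t$. Its distance to the span of the point mass at $(s_{1:t-1},0)$ is therefore at most $\eta_t$.

Fix a rule and a seed, and let $A$ be the support of $x_T$ in the pruned POMDP. A mixture of $K$ conditional beliefs allows at most $K$ nonzero values of $s_t$. Each prefix thus has at most $K$ nonzero next symbols within $A$. In the full POMDP,

$$\mathbb P(x_T\in A)\le\prod_{t=1}^T\big(1-\tfrac34\eta_t\big)\le e^{-\frac34\sum_t\eta_t}.$$

The reward $\mathbf 1\{x_T\notin A\}$ has pruned expectation zero. By concavity, its true expectation is at least $(1-e^{-3/4})\min\{1,\sum_t\eta_t\}$, and $1-e^{-3/4}>\frac12$. ∎
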